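\documentclass[pre,notitlepage]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\Z}{\mathbb Z}
\newcommand{\rmin}{\rho_{\min}}

\begin{document}

\title{Exact optimization of finite-time spread dynamics on square and body-centred cubic lattices at dyadic deadlines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Message-passing algorithms can find small sets of seeds that activate a network within $T$ steps, but on lattices they come with no guarantee of optimality. We study this problem on the body-centred cubic lattice in dimension $d\ge2$, which has degree $K=2^d$ and is the square lattice when $d=2$. For unit weights and threshold $K-1$, we prove that full activation by time $T$ requires a seed density of at least $(K-2+T^{-d})/(2K-2)$, and that this value is the optimum if and only if $T$ is a power of two. For $T=2,4,8,\dots$ the periodic optimal seed sets are in bijection with periodic tilings of space by cubes of side $2T$ centred at lattice nodes. For $T=8,16,\dots$ we also obtain the exact bulk optimum for all uniform positive costs and revenues. The construction lifts to hypercubic lattices whose dimension $D$ is a power of two. For tori whose side $n$ is also a power of two, it reduces the error term in the decycling number from $n^{D-1}$ to $n^{D-1-\log_2D}$.
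\end{abstract}

\maketitle

\section{Introduction}

A cascade that must be completed before a deadline generally needs more seeds than one that may run forever. Altarelli, Braunstein, Dall'Asta and Zecchina \cite{ABDZ} made the deadline $T$ an explicit parameter of spread optimization and developed a Max-Sum algorithm for the resulting problem. To test it in the presence of short loops, they used planar lattices of degree $K$ with threshold $K-1$. On a $100\times100$ square lattice with $T=15$, the algorithm found a disordered solution of seed density $0.3536$. They compared it with a self-similar solution, which has density $1/3$ without a deadline but for which they quote $0.3778$ at $T=15$. This leaves open what a deadline really costs, and whether it favours disorder.

Here we answer both questions exactly for infinitely many deadlines, on the square lattice and on its body-centred cubic (bcc) analogue in every dimension. Let $\rmin(T)$ be the infimum of the seed densities that activate the $d$-dimensional bcc lattice by time $T$, with $d\ge2$, $K=2^d$ and threshold $K-1$. We prove that
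\begin{equation}\label{main}
\rmin(T)\ \ge\ \rho_*(T):=\frac{K-2}{2(K-1)}+\frac{1}{2(K-1)\,T^d},
\qquad\text{with equality if and only if $T$ is a power of two.}
\end{equation}
At these deadlines the optimum is $\frac13+\frac1{6T^2}$ on the square lattice and $\frac37+\frac1{14T^3}$ on the ordinary bcc lattice, and it is attained by self-similar configurations. For all other $T$, the cost of the deadline is determined up to a factor depending only on $d$.

Section \ref{problem} reviews earlier work and defines the model. Section \ref{approach} turns the optimization into a problem of covering space. Section \ref{results} proves \eqref{main} and its consequences for ground states, partial activation and hypercubic lattices. Two verifications are left to the appendices.

\section{The Finite-Time Spread Problem}\label{problem}

\subsection{Related Work}

On a finite $K$-regular graph with threshold $K-1$ and no deadline, a seed set activates every node exactly when its complement induces a forest \cite{DR}. The optimum is then the decycling number. It is known for two-dimensional tori \cite{PZ} and, after a series of works beginning with Luccio's, for square grids \cite{Luccio,MS,Alk}. The counting identity \eqref{identity} below is a version of the one used throughout that literature.

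For $d=2$ our self-similar pattern is not new. It goes back to Luccio \cite{Luccio}, and was used for bootstrap percolation by Benevides, Bermond, Lesfari and Nisse \cite{BBLN}. Dukes, Noel and Romer \cite{DNR} showed by a halving argument that, at threshold three, a rectangular grid attains the counting bound exactly only if it is a square of side $2^k-1$. Our rigidity argument in Section \ref{trees} follows the same idea of descent, for different regions and in any dimension. A similar dyadic hierarchy underlies the $d$-dimensional chair tiling \cite{LM}.

On $D$-dimensional hypercubic grids and tori of side $n$, with threshold $D<\theta<2D$, the minimum number of seeds is $(1-D/\theta)n^D+O(n^{D-1})$ \cite{BBJW,HL}; see \cite{CKK} for decycling sets. We know of no published improvement of this error term for tori with $D\ge3$.

None of these optimization results involves a deadline. Guggiola and Semerjian \cite{GS} studied finite $T$ on random regular graphs by the cavity method. Przykucki and Shelton \cite{PS} bounded the running time of particular minimum seed sets of grids at threshold $D$. The main new step here is a lower bound that accounts for the deadline with no loss.

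\subsection{The model}

Fix $d\ge2$ and put $K=2^d$. The nodes of the bcc lattice $\Lambda$ are the points of $\Z^d$ whose coordinates are all even (\emph{even nodes}) or all odd (\emph{odd nodes}). Two nodes are adjacent if their difference lies in $B=\{-1,1\}^d$. For $d=2$, the map $(i,j)\mapsto(i+j,i-j)$ identifies the square lattice with $\Lambda$.

The seeds $S\subseteq\Lambda$ are active at time $0$. Any other node becomes active, permanently, one step after at least $K-1$ of its neighbours are active. Fix an integer $T\ge1$. Let $t_x$ be the activation time of $x$, with $t_x=\infty$ if $x$ is still inactive at time $T$, and let $A=\{x:t_x\le T\}$. We call $S$ \emph{$T$-contagious} if $A=\Lambda$.

The density of $S$ is $\liminf_n|S\cap\Lambda_n|/|\Lambda_n|$, where $\Lambda_n=\Lambda\cap[-n,n]^d$, and $\rmin(T)$ is its infimum over all $T$-contagious sets. A set is \emph{periodic} if it is invariant under a subgroup of $\Lambda$ of finite index.

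\section{The Covering Approach}\label{approach}

\subsection{Mapping on a covering problem}

Each unit cube of $\Z^d$, or \emph{cell}, has exactly two corners in $\Lambda$, and they are opposite. We use this to identify the edges of $\Lambda$ with the cells. By a \emph{tree} we mean a finite nonempty set of nodes that induces a tree. Its \emph{hull}
\[
H(\tau)=\bigcup_{x\in\tau}\big(x+[-1,1]^d\big)
\]
consists of the edges with an endpoint in $\tau$, so its volume is
\begin{equation}\label{volume}
|H(\tau)|=K|\tau|-(|\tau|-1)=(K-1)|\tau|+1 .
\end{equation}

Throughout this section $S$ is finite or periodic. In the periodic case all counts are taken per period.

A node $x\in F:=A\setminus S$ has at most one neighbour $y$ with $t_y\ge t_x$. Along a non-backtracking walk in $F$, therefore, once the time fails to increase it must decrease at every later step. Such a walk has at most $2T$ nodes. Hence the components of $F$ are trees of diameter at most $2T-1$. Their hulls have no cell in common.

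Call a component \emph{open} if one of its nodes $x$ has a neighbour $y\notin A$, and \emph{closed} otherwise. In the open case, apply the same observation to walks that begin with $y,x$. It shows that every node of the component is within $T-1$ steps of $x$, and that $xy$ is the only edge from the component to $\Lambda\setminus A$.

Let $p$ be the number of closed components, $u$ the number of edges joining two seeds, and $b$ the number of \emph{boundary edges}, which join $A$ to $\Lambda\setminus A$. By \eqref{volume}, there are $(K-1)|F|+p+u$ edges inside $A$. Summing degrees, this number also equals $(K|A|-b)/2$. Thus
\begin{equation}\label{identity}
(K-1)|S|=\frac{K-2}{2}\,|A|+p+u+\frac b2 .
\end{equation}
For full activation, the task is to cover all cells as cheaply as possible by hulls and seed--seed edges, each of which costs one unit.

\subsection{Derivation of the volume bounds}

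Put $V=(2T)^d=KT^d$. Call a tree \emph{pure} if all its outside neighbours have the same parity, and \emph{mixed} otherwise.

The hull of a component has width at most $2T+1$ in each coordinate direction, and both extreme values of that coordinate are attained at outside neighbours. If the component is pure, the width is even. Therefore
\begin{equation}\label{pure}
|H(\tau)|\le V\quad\text{for a pure component, with equality only if $H(\tau)$ is a cube of side $2T$.}
\end{equation}
A mixed component has at least two nodes. It has a central edge, such that each of its nodes is within $T-1$ steps of one of the two endpoints. Its hull lies in the union of the cubes of side $2T$ centred at these endpoints, so
\begin{equation}\label{mixed}
|H(\tau)|\le 2V-(2T-1)^d\quad\text{for a mixed component.}
\end{equation}

The second bound exceeds $V$, and we must show that the possible gain is always paid for. A \emph{parallelogram} is a cycle $x,\ x+a,\ x+a+a',\ x+a'$ with $a,a'\in B$ and $a'\ne\pm a$. Each edge lies in exactly $K-2$ parallelograms, no two of which share another edge. A parallelogram \emph{flanks} a tree if it meets the tree in exactly two nodes and these are adjacent. In Appendix \ref{flank} we prove that
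\begin{equation}\label{flanking}
\text{\emph{every mixed tree is flanked by at least $K-2$ parallelograms.}}
\end{equation}

If a parallelogram flanks a closed component, its other two nodes are adjacent seeds. That seed--seed edge and the parallelogram together determine the component. So the number $q$ of mixed closed components satisfies $(K-2)q\le(K-2)u$, that is,
\begin{equation}\label{pay}
q\le u .
\end{equation}

\subsection{Derivation of the seed inequality}

Let $Z$ be the set of edges that are boundary edges or lie in the hull of an open component. At least $K|A|/2$ edges have an endpoint in $A$. Each of them lies in the hull of a closed component, joins two seeds, or belongs to $Z$. Equations \eqref{pure}, \eqref{mixed} and \eqref{pay} give
\begin{align}
\frac K2|A|&\le Vp+\big(V-(2T-1)^d\big)q+u+|Z|\nonumber\\
&\le V(p+u)-\big((2T-1)^d-1\big)u+|Z| .\label{cover}
\end{align}

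To bound $|Z|$, measure the distance between edges by the sup-norm distance between their midpoints. Every edge of $Z$ is within distance $T$ of some boundary edge $e$. Each of the $K-2$ parallelograms through $e$ contains a further boundary edge, within distance $1$ of $e$. Thus every edge of $Z$ has at least $K-1$ boundary edges within distance $T+1$. Exactly $(2T+3)^d$ edges lie within that distance of a given edge, so
\[
(K-1)|Z|\le(2T+3)^d\,b .
\]
Dividing \eqref{cover} by $V$ now yields
\[
\frac{|A|}{2T^d}\le p+u+\kappa b,\qquad \kappa=\frac1{K-1}\Big(1+\frac3{2T}\Big)^d .
\]
Substituting in \eqref{identity}, we obtain
\begin{equation}\label{seed}
(K-1)\big(|S|-\rho_*(T)\,|A|\big)\ \ge\ \Big(\frac12-\kappa\Big)\,b .
\end{equation}

\subsection{Self-similar trees and their rigidity}\label{trees}

For a set of nodes $\sigma$, define
\[
\Phi\sigma=\{2x:x\in\sigma\}\cup\{x+y: x\in\sigma,\ y\text{ adjacent to }x\}.
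\]
Every odd node $z$ equals $x+y$ for exactly one edge $xy$, namely the cell centred at $z/2$. Its only neighbours in $2\Lambda$ are $2x$ and $2y$. So the graph induced by $\Phi\sigma$ is obtained from the one induced by $\sigma$ by subdividing every edge, and attaching a leaf for every edge that leaves $\sigma$. In particular, $\Phi\sigma$ is a tree if and only if $\sigma$ is.

All neighbours of an even node of $\Phi\sigma$ belong to $\Phi\sigma$. Its hull is therefore the union of the cubes $x+y+[-1,1]^d$ around its odd nodes, which gives
\begin{equation}\label{double}
H(\Phi\sigma)=2H(\sigma).
\end{equation}
Put $\tau_0=\{0\}$ and $\tau_{\ell+1}=\Phi\tau_\ell$ (Figure \ref{fig}). By induction, $\tau_\ell$ is a tree with hull $[-2^\ell,2^\ell]^d$, and all its nodes are within $2^\ell-1$ steps of $0$ along the tree.

\begin{figure}[h]
\[
\begin{array}{ccccccc}
 & & &1& & & \\
 & &1&2&1& & \\
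 &1& &3& &1& \\
1&2&3&4&3&2&1\\
 &1& &3& &1& \\
 & &1&2&1& & \\
 & & &1& & &
\end{array}
\]
\caption{The tree $\tau_2$ for $d=2$, drawn on the ordinary square lattice. The numbers are the activation times when all its outside neighbours are seeds.}\label{fig}
\end{figure}

Conversely,
\begin{equation}\label{rigid}
\text{\emph{a tree whose hull is an axis-parallel box is a translate of some $\tau_\ell$.}}
\end{equation}
We prove this by induction on the size of the tree $\tau$. A single node is a translate of $\tau_0$, so let $|\tau|>1$.

Suppose a parallelogram flanks $\tau$. Its two outside nodes lie in the box $H(\tau)$, hence so does the cell that they span. This is impossible, since that edge has no endpoint in $\tau$. By \eqref{flanking}, $\tau$ is pure. After a translation its outside neighbours are all even, so every even node of $\tau$ has all its neighbours in $\tau$.

Let $z+a$ and $z+a'$ be distinct even nodes of $\tau$ adjacent to an odd node $z$. If $a'\neq-a$, then $z+a+a'$ also belongs to $\tau$ and closes a cycle. So the two nodes differ by $2a\in2\Lambda$. By connectedness, all even nodes of $\tau$ lie in one coset of $2\Lambda$, which we translate to $2\Lambda$ itself.

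Every odd node of $\tau$ has a neighbour in $\tau$. Thus $\tau=\Phi\sigma$, where $\sigma=\{x\in\Lambda:2x\in\tau\}$ is a smaller tree. By \eqref{double} the hull of $\sigma$ is a box, and the induction hypothesis proves \eqref{rigid}.

\section{Results}\label{results}

\subsection{The minimum density of seeds}\label{density}

We prove the three assertions contained in \eqref{main}.

\emph{The lower bound.} Let $S$ be any $T$-contagious set, and apply \eqref{seed} to $S\cap\Lambda_n$. The set it activates by time $T$ contains $\Lambda_{n-T}$ and is contained in $\Lambda_{n+T}$. Hence $|A|=|\Lambda_n|+O(n^{d-1})$ and $b=O(n^{d-1})$. Letting $n\to\infty$ gives $\rmin(T)\ge\rho_*(T)$.

\emph{Equality for $T=2^\ell$.} Take any tiling of $\mathbb R^d$ by cubes $z+[-T,T]^d$ with centres $z\in\Lambda$. Place the tree $z+\tau_\ell$ in each cube, and make every other node a seed. Different trees are disjoint and non-adjacent, because their hulls share no cell. By downward induction on $j$, a node at tree distance $j\le T-1$ from its centre is active by time $T-j$. So the seed set is $T$-contagious.

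By \eqref{volume}, each cube of volume $V$ contains $(V-1)/(K-1)$ non-seeds, while $\Lambda$ has $2/K$ nodes per unit volume. The seed density is
\[
1-\frac{K(V-1)}{2(K-1)V}=\rho_*(T).
\]
With centres $T(2\Z+1)^d$, the non-seeds are obtained by applying $\Phi^\ell$ to the set of odd nodes. This optimal seed set has the closed form
\begin{equation}\label{explicit}
S_\ell=\Lambda\setminus\bigcup_{j=0}^{\ell}2^j(2\Z+1)^d .
\end{equation}

\emph{Strict inequality otherwise.} Suppose $T$ is not a power of two, so that $T\ge3$. By \eqref{pure} and \eqref{rigid}, the hull of a pure component has volume at most $V-1$. By \eqref{mixed}, that of a mixed component has volume at most $2(V-1)-1$. Using \eqref{pay}, we can replace \eqref{cover} by $K|A|/2\le(V-1)(p+u)+|Z|$. The same passage to the limit gives
\[
\rmin(T)\ge\frac{K-2}{2(K-1)}+\frac{K}{2(K-1)(V-1)}>\rho_*(T).
\]
This completes the proof of \eqref{main}.

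Since $\rmin$ is non-increasing and $(T/2,T]$ contains a power of two, it follows that for every $T\ge1$
\begin{equation}
\frac1{2(K-1)T^d}\ \le\ \rmin(T)-\frac{K-2}{2(K-1)}\ <\ \frac{K}{2(K-1)T^d}.
\end{equation}

\subsection{Structure of the optimal seed sets}

\emph{Let $T=2^\ell\ge2$. The construction above is a bijection from the periodic tilings by cubes $z+[-T,T]^d$, $z\in\Lambda$, to the periodic $T$-contagious sets of density $\rho_*(T)$.}

Indeed, for such a seed set $b=0$ and $Z$ is empty. Equation \eqref{identity} gives $V(p+u)=K|A|/2$. Since $(2T-1)^d>1$, inequality \eqref{cover} forces $u=0$, and then $q=0$ by \eqref{pay}. The hulls therefore cover all cells, and their mean volume is $V$. By \eqref{pure}, each is a cube of side $2T$. By \eqref{rigid}, each component is a translate of $\tau_\ell$. Finally, the seed set determines the tiling, as the family of hulls of its components.

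\subsection{Optimization with costs and revenues}

The problem of \cite{ABDZ} also allows partial activation. For a uniform cost $c>0$ and revenue $r>0$, it asks for the minimum of $\mathcal E=c|S|-r|A|$.

For $T\ge7$ we have $\kappa\le(17/14)^d/(2^d-1)<1/2$, since this holds at $d=2$ and the middle expression decreases with $d$. Thus \eqref{seed} shows that \emph{for $T\ge7$, every finite seed set satisfies}
\begin{equation}\label{finite}
|S|\ge\rho_*(T)\,|A| .
\end{equation}

Now run the dynamics on $\Lambda_n$ with open boundaries, keeping the threshold $K-1$ at every node. \emph{If $T\ge8$ is a power of two, then}
\begin{equation}
\lim_{n\to\infty}\frac{\min_S\mathcal E}{|\Lambda_n|}=\min\{0,\ c\,\rho_*(T)-r\}.
\end{equation}
Restricting the dynamics to $\Lambda_n$ can only shrink $A$. So \eqref{finite} gives $\mathcal E\ge(c\rho_*(T)-r)|A|$, which implies the lower bound. For the upper bound, take either no seeds, or $S_\ell\cap\Lambda_n$ together with all nodes of $\Lambda_n\setminus\Lambda_{n-1}$. The optimum therefore jumps from full activation to none at $c/r=1/\rho_*(T)$.

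\subsection{Comparison with message passing}

On the infinite square lattice at the deadline used in \cite{ABDZ}, equation \eqref{main} and monotonicity give
\[
0.3340<\frac13+\frac1{1350}<\rmin(15)\le\rmin(8)=\frac13+\frac1{384}<0.3360 .
\]
The value $0.3778$ is thus not a limitation of self-similar order.

The finite instance can be improved as well. Appendix \ref{grid} gives $3442$ seeds that activate the $100\times100$ grid with open boundaries by time $15$, against the $3536$ corresponding to the reported Max-Sum density. No solution has fewer than $3400$, because each non-seed needs three edges from earlier nodes and the grid has $19\,800$ edges.

\subsection{Hypercubic lattices}

Let $D=m2^{d-1}$ with $m\ge1$ and $d\ge2$, and consider $\Z^D$ with threshold $\theta=2D-m=m(K-1)$. Choose $a_1,\dots,a_D\in B$ so that each pair $\{a,-a\}$ is represented $m$ times, and put $\pi(x)=\sum_ix_ia_i$. This homomorphism from $\Z^D$ onto $\Lambda$ maps the neighbours of $x$ onto those of $\pi(x)$, exactly $m$ to one. By induction on time, the seed set $\pi^{-1}(S_\ell)$ activates $x$ at the time at which $S_\ell$ activates $\pi(x)$.

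Put $T=2^\ell$ and $n=2T$. The set \eqref{explicit} is invariant under $n\Lambda$, and $\pi$ induces a surjective homomorphism $(\Z/n\Z)^D\to\Lambda/n\Lambda$. Its fibres have equal size, so the lifted set also has density $\rho_*(T)$. Noting that $D/\theta=K/(2K-2)$, we conclude that \emph{for every power of two $n\ge4$, the torus $(\Z/n\Z)^D$ with threshold $\theta$ can be activated in $n/2$ steps by}
\begin{equation}\label{torus}
\Big(1-\frac D\theta\Big)n^D+\frac D\theta\,n^{D-d}
\end{equation}
\emph{seeds.} Counting edges shows that the first term is a lower bound, even without a deadline.

The case $m=1$ concerns the decycling number $\nabla$. If $D\ge2$ and $n\ge4$ are powers of two, then
\[
0\ \le\ \nabla\big((\Z/n\Z)^D\big)-\frac{D-1}{2D-1}\,n^D\ \le\ \frac{D}{2D-1}\,n^{D-1-\log_2D}.
\]
In four dimensions the error is at most $4n/7$, where the earlier bound was $O(n^3)$. For $n=4$ the torus is a hypercube, and we recover the known bound from Hamming codes \cite{Pike}.

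\section{Summary and conclusions}

At threshold $K-1$ on the square and bcc lattices, a deadline $T$ costs a seed density of order $T^{-d}$. When $T$ is a power of two the cost is known exactly, and self-similar trees that fill cubes attain it. These instances have many short loops and a certified optimum, which makes them suitable benchmarks for message-passing algorithms.

We have not determined $\rmin(T)$ between powers of two. In particular, we do not know whether the excess density multiplied by $T^d$ converges or keeps oscillating with $\log T$. Nor do we know whether the exponent in \eqref{torus} is optimal for $D>2$. The lattice of degree six studied in \cite{ABDZ} is not bipartite, and the present argument does not apply to it.

\appendix

\section{Parallelograms flanking a mixed tree}\label{flank}

We prove \eqref{flanking}. Put $k=K-2$, and call an edge with exactly one endpoint in a tree $\tau$ an \emph{exit} of $\tau$. No parallelogram is contained in $\tau$, so each one meets $\tau$ in maximal arcs of one, two or three nodes. Each arc is left by two distinct edges of the parallelogram, both of them exits. Define a multigraph $\Gamma(\tau)$ on the exits by drawing one \emph{link} between these two exits, for every parallelogram and every arc in it. Every exit lies on exactly $k$ links.

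Colour each exit by the parity of its outer endpoint. A link joins different colours exactly when its arc has two nodes. In that case the parallelogram flanks $\tau$ and has no other arc. For a mixed tree the colouring is not constant. It therefore suffices to show that \emph{every non-constant two-colouring of $\Gamma(\tau)$ has at least $k$ bichromatic links}. We use induction on $|\tau|$.

A single node has $K$ exits, each linked to all the others except the opposite one. If the rarer colour is used $j$ times, where $1\le j\le K/2$, there are at least $j(K-j-1)\ge K-2$ bichromatic links.

Otherwise, delete an edge $e$ of $\tau$ to split it into trees $\tau'$ and $\tau''$. Since $\tau$ is induced, $e$ is the only edge between them. In each of $\Gamma(\tau')$ and $\Gamma(\tau'')$, the exit $e$ has one link for each parallelogram through $e$. The multigraph $\Gamma(\tau)$ is obtained by deleting both copies of $e$ and joining the two loose links that belong to each of these parallelograms. Take a non-constant colouring of $\Gamma(\tau)$.

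Suppose first that it is constant on the exits from one side, say $\tau''$. Give that colour to $e$ in $\Gamma(\tau')$. This is a non-constant colouring of $\Gamma(\tau')$ with the same number of bichromatic links, and induction applies.

Suppose next that it is non-constant on both sides. Let $s$ be the number of bichromatic links of $\Gamma(\tau')$ that avoid $e$. Colour $e$ in each of the two possible ways. Every link at $e$ is bichromatic in exactly one of them, so induction gives $2s+k\ge2k$, that is, $s\ge k/2$. The same holds for $\tau''$. These two sets of links are disjoint and survive in $\Gamma(\tau)$, which completes the proof.

\section{A seed set for the $100\times100$ grid}\label{grid}

We use ordinary square-lattice coordinates. Let $v(i)$ be the largest $j\le4$ such that $2^j$ divides $i$. The set $S_3$ becomes $\{(i,j):v(i)=v(j)\}$, and all its sites have $i+j$ even. Its trees have radius $7$, with centres congruent to $(8,0)$ or $(0,8)$ modulo $16$.

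Let $G=\{1,\dots,100\}^2$, and let $R$ be the set of its sites with $\max(i,j)\ge99$. Take as seeds the sites of $S_3$ in $G\setminus R$, the sites of $R$ with $i+j$ even, and the corners $(1,100)$ and $(100,1)$. Their number is
\[
(49^2+25^2+12^2+6^2+6^2)+198+2=3442 .
\]
They include all of $S_3\cap G$. Every non-seed of $R$ has three seed neighbours in $R$, so $R$ is active by time $1$.

Let $P$ be a component of $\tau\cap G$, where $\tau$ is a tree of $S_3$. Then $P$ has at most one edge to the missing lines $i=0$ and $j=0$. To see this, suppose first that $\tau$ is centred on one of these lines. It meets that line in a path of $15$ sites. Since $\tau$ has radius $7$, every edge from $P$ to the two lines ends on this path, and two such edges would close a cycle. If instead $\tau$ is centred on neither line, its centre is at distance at least $8$ from one line and at least $16$ from the other. At most one of its sites is then adjacent to them.

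Root $P$ at the endpoint of this edge if there is one, and anywhere otherwise. Its depth is at most $14$. A site of $P\setminus R$ has at least three neighbours in $G$ that are seeds or its own children. By downward induction, every site at depth $h$ is active by time $15-h$. Hence all of $G$ is active by time $15$.

\end{document}
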